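\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{The Limits of Arithmetic Filters for the Insphere Test\\ on Analytic Hypersurfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A static filter fails when the determinant it evaluates is too small.
Devillers and Preparata proved that the insphere determinant of random points in a ball or a cube has absolute value at most $V$ with probability $O(V\ln\frac1V)$. We determine how far this bound extends to points sampled on a surface. Take independent uniform points on a closed real-analytic hypersurface of $\R^\delta$, $\delta\ge3$, whose highest order of contact with spheres and hyperplanes is $m<\infty$. For $m\le\delta$ the probability is $\Theta(V)$. For $m=\delta+1$ it is $\Theta(V\ln\frac1V)$ if this contact occurs along a piece of a $(\delta-2)$-dimensional sphere or flat, and $\Theta(V)$ otherwise. For $m>\delta+1$ it is $O(V^{(\delta+2)/(m+1)})$, and strictly convex examples attain this exponent. In particular, the logarithm is necessary on the surface $x^2+y^2+z^2+z^4=1$.
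\end{abstract}

\section{Introduction}

Geometric programs take their decisions from the signs of polynomials in the input coordinates. A static arithmetic filter computes such a polynomial approximately, and calls exact arithmetic only when the result falls below a threshold $V$. Its efficiency on random data is therefore governed by the probability that the polynomial is small.

Devillers and Preparata began the study of this probability in \cite{dp98}. In \cite{dp99} they obtained the bound $O(V\ln\frac1V)$ for the insphere test in dimension $\delta\ge2$, with points uniform in a ball or a cube. Their proof rests on one property of these distributions: for every fixed sphere, the power of a random point is at most $t$ in absolute value with probability $O(t)$.

In surface reconstruction, a major application of the insphere test, the points lie on a surface and this property is lost. Some spheres touch a torus along a whole circle, and for them the probability is of order $\sqrt t$. Contact with spheres is known to affect the size of Delaunay triangulations of surface samples \cite{abl,deg}. Failure rates of filters have been measured experimentally \cite{dpion,bfw}, and Gressman \cite{gressman} has related small determinants under a general measure to the mass of ellipsoids. We know of no earlier sharp estimate for the insphere test on hypersurfaces.

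Let $S$ be a compact real-analytic hypersurface of $\R^\delta$ without boundary. The \emph{order} of a point of $S$ is the largest order to which a nonzero polynomial $c+b\cdot p+\kappa|p|^2$, restricted to $S$, can vanish there. It is at least $3$ at umbilics and equals $2$ elsewhere. Let $m$ be the maximum order on $S$. By compactness and analyticity, $m$ is finite unless a component of $S$ is a sphere.

A \emph{rim} is a nonempty open piece of a $(\delta-2)$-dimensional sphere or flat that lies in $S$ and consists of points of order $m$. In three dimensions it is a circular arc or a segment. Finally, let $\Phi(V)$ be the probability that the insphere determinant of $\delta+2$ independent points, uniform for the area of $S$, is at most $V$ in absolute value.

\begin{theorem}
Let $\delta\ge3$ and $m<\infty$. As $V\to0$, with constants depending on $S$:
\begin{enumerate}
\item[(a)] If $m\le\delta$, then $\Phi(V)=\Theta(V)$.
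\item[(b)] If $m=\delta+1$, then $\Phi(V)=\Theta(V\ln\frac1V)$ when $S$ has a rim, and $\Phi(V)=\Theta(V)$ when it has none.
\item[(c)] If $m>\delta+1$, then $\Phi(V)=O(V^{\frac{\delta+2}{m+1}})$, and this is the exact order when $S$ has a rim.
\end{enumerate}
For every $m\ge\delta+1$ there is a strictly convex $S$ of maximum order $m$ with a rim.
\end{theorem}

Thus the bound of \cite{dp99} holds up to contact of order $\delta+1$, cannot be improved at that order, and can fail by a power of $V$ at every higher order. The theorem does not imply that the logarithm is needed in the solid ball, where the simulations of \cite{dp99} suggest that it is not. We also leave open the exact exponent in case (c) when there is no rim.

\section{Analysis of the insphere test on a hypersurface}

Put $k=\delta+2$ and $X(p)=(1,p,|p|^2)\in\R^k$. The test evaluates
\[
\Delta=\det\big(X(p_1),\ldots,X(p_k)\big).
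\]
For $\theta\in\R^k$, let $f_\theta$ be the restriction of $\theta\cdot X$ to $S$. When $\theta$ represents a sphere, $f_\theta$ is a multiple of the power with respect to it. For a Borel set $\Omega\subset S$, define
\[
\rho_{\Omega,t}(\theta)=\frac1t\,\big|\{p\in\Omega:\ |f_\theta(p)|\le t\}\big|.
\]
This quantity need not stay bounded as $t\to0$, so we estimate its moments. Integrals and norms in $\theta$ are taken over the unit sphere of $\R^k$. The upper bounds require five steps, treated in the five subsections below:
\begin{enumerate}
\item Reduce the study of $\Delta$ to the moments of $\rho$;
\item Collect some properties of thin sets;
\item Cut $S$ into thin layers around its umbilics;
\item Bound the moments of $\rho$ on each layer;
\item Improve this bound when $m=\delta+1$ and there is no rim.
\end{enumerate}

We write $A\lesssim B$ for $A=O(B)$, with constants depending only on $S$ and on fixed exponents. We write $\vol$ for the volume of the parallelepiped spanned by a list of vectors. Three known facts are used.

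\begin{description}
\item[(F1)] Call a set \emph{definable} if it is given by a first-order formula in polynomials and in analytic functions restricted to compact cubes. These sets form an o-minimal structure \cite{vdm}. In a definable family, one can choose a point of each nonempty set definably. In a definable family of functions of one variable, each domain splits into a bounded number of points and intervals, on which the function is $C^1$ and monotone. A definable subset of a definable $j$-manifold either has interior in it or has dimension less than $j$; in the latter case its linear images in $\R^j$ have measure zero.
\item[(F2)] If $j\ge1$ and $|u^{(j)}|\ge1$ on an interval, then $|u|\le\varepsilon$ only on a subset of length at most $C_j\varepsilon^{1/j}$ \cite{ccw}.
\item[(F3)] Let $u$ be analytic on a compact analytic Riemannian manifold, with a nonempty zero set of measure zero. By resolution of singularities, $\{|u|\le V\}$ has measure $\Theta(V^\alpha\ln^\beta\frac1V)$ as $V\to0$, for some $\alpha>0$ and some \emph{integer} $\beta\ge0$ \cite{agv,greenblatt}.
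\end{description}

\subsection{From the determinant to spheres}

The following is a discretized form of the Blaschke--Petkantschin formula, which Drury \cite{drury} used to study Radon transforms.

\begin{lemma}\label{det}
For Borel sets $\Omega_1,\ldots,\Omega_k\subset S$ and $0<V<\frac12$,
\[
\int_{\Omega_1\times\cdots\times\Omega_k}\frac{\mathbf 1_{|\Delta|>V}}{|\Delta|}
\ \lesssim\ \sum_t\int\prod_{i=1}^k\rho_{\Omega_i,t}(\theta)\,d\theta,
\]
where $t$ runs over the $O(\ln\frac1V)$ powers of two with $V\lesssim t\lesssim1$.
\end{lemma}

\begin{proof}
Let $A$ be the matrix with rows $X(p_i)$, and choose $t$ so that its least singular value lies in $(t/4,t/2]$. The entries are bounded, so $|\Delta|>V$ implies $V\lesssim t\lesssim1$. The ellipsoid $\{|A\theta|\le t\}$ has volume proportional to $t^k/|\Delta|$, and its longest semiaxis lies in $[2,4)$. A fixed fraction of its volume therefore lies in $1\le|\theta|\le4$. By radial projection, the unit vectors with $|f_\theta(p_i)|\le t$ for all $i$ have measure $\gtrsim t^k/|\Delta|$. Integrate this over the $p_i$.
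\end{proof}

We also need a bound in the opposite direction. For independent vectors $Y_1,\ldots,Y_{k-1}\in\R^k$,
\begin{equation}\label{slabs}
\big|\{\theta:\ |\theta|=1,\ |\theta\cdot Y_i|\le t_i\text{ for all }i\}\big|
\lesssim\frac{t_1\cdots t_{k-1}}{\vol(Y_1,\ldots,Y_{k-1})}.
\end{equation}
Indeed, the cone joining this set to the origin lies in the unit ball and in the same $k-1$ slabs.

\subsection{Thin sets}

Cover $S$ by finitely many charts. In each, after permuting coordinates, $p=(x,\varphi(x))$, where $x$ lies in a closed cube $U\subset\R^{\delta-1}$ and $\varphi$ is analytic near $U$. For the rest of this section we work in one chart and replace area by the comparable Lebesgue measure of $U$. With $q=|x|^2+\varphi^2$, we have
\[
f_\theta=(\text{affine function of }x)+\gamma\varphi+\kappa q,
\]
where $\gamma$ and $\kappa$ are the last two coordinates of $\theta$. The Hessian of $f$ in $x$ is denoted by $f''$.

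Call $T\subset U$ \emph{$r$-thin} if it is covered by $O(1)$ Borel sets, each of which meets all lines of some direction in length $O(r)$. By Fubini's theorem, $|T|\lesssim r$, and
\begin{equation}\label{ball}
|T\cap B|\lesssim r\tau^{\delta-2}\quad\text{for every ball $B$ of radius $\tau$.}
\end{equation}
The first two parts of the next lemma are standard arguments of tame geometry; compare \cite{yc}.

\begin{lemma}\label{thin}
\begin{enumerate}
\item[(i)] If $u$ is some $f_\theta$ or a first partial derivative of it, then $\{|u|\le\varepsilon,\ |\nabla u|\ge g\}$ is $(\varepsilon/g)$-thin, with coordinate directions.
\item[(ii)] The set where $|\nabla f_\theta|\le g$ and all singular values of $f_\theta''$ are at least $\sigma$ is covered by $O(1)$ cubes of side $O(g/\sigma)$.
\item[(iii)] If $\delta\ge4$, $T$ is $r$-thin, and $W\subset\R^k$ is a subspace of dimension at most $\delta-1$, then $|\{x\in T:\dist(X(x),W)\le\tau\}|\lesssim r\tau$.
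\end{enumerate}
\end{lemma}

\begin{proof}
(i) Cover the set by the sets $\{|u|\le\varepsilon,\ |\partial_iu|\ge g/\delta\}$. By (F1), the $i$th of these meets a line of direction $i$ in $O(1)$ intervals. Each has length $O(\varepsilon/g)$.

(ii) Project the set to a coordinate axis, and choose definably a point $x(u)$ above each value $u$ of the projection. By (F1), the projection splits into $O(1)$ points and intervals, on which $x(u)$ is $C^1$ and each coordinate of $\nabla f_\theta(x(u))$ is monotone. On such an interval this gradient has total variation $O(g)$. Its speed is at least $\sigma|x'(u)|\ge\sigma$, so the interval has length $O(g/\sigma)$. Apply this to every axis.

(iii) Assume that $\tau$ is small and the set is nonempty, as otherwise there is nothing to prove. Take orthonormal $\theta_1,\theta_2,\theta_3\in W^\perp$, the first two with last coordinate zero, and put $F_i=\theta_i\cdot X$ on $\R^\delta$. Our points satisfy $|F_i(p)|\le\tau$. Every unit combination of the affine functions $F_1,F_2$ is small at such a point, so its gradient has norm $\gtrsim1$. Hence our points lie within $O(\tau)$ of a bounded part of the $(\delta-2)$-flat $\Pi=\{F_1=F_2=0\}$.

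In orthonormal coordinates centered in that part, the restriction of $F_3$ to $\Pi$ is $c+b\cdot y+\kappa|y|^2$. We have $|(c,b,\kappa)|\gtrsim1$, since otherwise $\theta_3$ would be close to the span of $\theta_1,\theta_2$. As $\dim\Pi\ge2$, the inequality $|F_3|\lesssim\tau$ defines a set of volume $O(\tau)$ in a bounded part of $\Pi$. This is the power estimate of \cite{dp99}: if $|\kappa|\gtrsim1$ the set is a spherical shell or a small ball, and otherwise the gradient on it has norm $\gtrsim1$. The same bound holds for its $\tau$-neighborhood in $\Pi$. Our points are therefore covered by $O(\tau^{3-\delta})$ balls of radius $O(\tau)$, and (\ref{ball}) finishes the proof.
\end{proof}

\subsection{Umbilics and curvature spheres}

Let $G=I+\nabla\varphi\,\nabla\varphi^{\mathsf T}$, so that $q''=2G+2\varphi\varphi''$. Regard symmetric matrices as vectors and put
\[
h=|\varphi''\wedge q''|=2|\varphi''\wedge G|.
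\]
This function vanishes exactly at the umbilics. Taking the exterior product of $f_\theta''$ with $q''$ and with $\varphi''$ gives
\begin{equation}\label{hess}
|f_\theta''(x)|\gtrsim h(x)\,|(\gamma,\kappa)|.
\end{equation}

Fix $x_1\in U$ and set
\[
L(x)=\varphi(x)-\varphi(x_1)-\nabla\varphi(x_1)\cdot(x-x_1),\qquad
P(x)=|p(x)-p(x_1)|^2.
\]
Their Hessians at $x_1$ are $\varphi''(x_1)$ and $2G(x_1)$. Let $\lambda_1,\ldots,\lambda_{\delta-1}$ be the roots of $\det(\varphi''(x_1)-\lambda G(x_1))$; they are real and bounded. The functions $K_j=L-\frac12\lambda_jP$ define the \emph{curvature spheres} at $x_1$. Each is of the form $f_\theta$ with $|\theta|\lesssim1$ and $|(\gamma,\kappa)|\gtrsim1$.

\begin{lemma}\label{umb}
Suppose that all points of a compact set $U'\subset U$ have order at most $\mu$, where $\mu\ge3$. Then $\{x\in U':h(x)\le w^{\mu-2}\}$ is $w$-thin for $0<w\le1$, with constants that may depend on $U'$.
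\end{lemma}

\begin{proof}
We claim that $\varphi''\wedge q''$ vanishes to order at most $\mu-2$ at each $x_1\in U'$. We may assume that $x_1$ is an umbilic. Then the leading Taylor form $H$ of $K_1$ at $x_1$ has degree between $3$ and $\mu$. Since $P-q+2\varphi(x_1)\varphi$ is affine, $\varphi''\wedge q''=K_1''\wedge P''$ throughout $U$. It suffices to show that $H''\wedge G(x_1)$ is not identically zero.

Otherwise, after a linear change of variables, $H''=uI$ for a homogeneous polynomial $u$ of positive degree. There are at least two variables. Given $j$, take $i\ne j$; then $\partial_ju=\partial_i(\partial_i\partial_jH)=0$. Thus $u=0$ and $H=0$, a contradiction.

On a small ball around each point of $U'$, some coordinate of $\varphi''\wedge q''$ therefore has a directional derivative of order $j\le\mu-2$ bounded away from zero. If $j=0$, the ball misses our set for small $w$. If $j\ge1$, apply (F2) on the lines of that direction. Finitely many balls cover $U'$.
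\end{proof}

For the upper bounds we replace $m$ by $3$ if $m=2$, which keeps us in case (a). Define the \emph{layers}
\[
\Omega_w=\{(w/2)^{m-2}<h\le w^{m-2}\},\qquad w=1,\tfrac12,\tfrac14,\ldots,
\]
omitting the upper bound on $h$ for $w=1$. Each $\Omega_w$ is $w$-thin, and the layers cover $U$ up to measure zero.

The next lemma lets us replace a nearly tangent sphere, locally, by one of finitely many spheres determined by a single point.

\begin{lemma}\label{curv}
There is $t_0>0$ with the following property. Let $f=f_\theta$ with $|\theta|=1$, and let $0<g\le\sigma$. Suppose that $|f(x_1)|\le t_0$, that $|\nabla f(x_1)|\le g$, and that $f''(x_1)$ has a singular value at most $\sigma$. If $|\nabla f(x)|\le g$ and $|x-x_1|\lesssim g/\sigma$, then $|\nabla K_j(x)|\lesssim g$ for some curvature sphere at $x_1$.
\end{lemma}

\begin{proof}
Put $\gamma'=\gamma+2\kappa\varphi(x_1)$. Then $f''(x_1)=\gamma'\varphi''(x_1)+2\kappa G(x_1)$. Since $G\ge I$, some $j$ satisfies $|\gamma'\lambda_j+2\kappa|\le\sigma$. We have the identity
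\[
f=f(x_1)+\nabla f(x_1)\cdot(x-x_1)+\gamma'K_j+\tfrac12(\gamma'\lambda_j+2\kappa)P.
\]
As $|\nabla P(x)|\lesssim|x-x_1|$, it gives $|\gamma'|\,|\nabla K_j(x)|\lesssim g$. It also gives $1=|\theta|\lesssim t_0+\sigma+|\gamma'|$. This proves the lemma if $t_0$ and $\sigma$ are below a small constant. For larger $\sigma$, use $|\nabla K_j(x)|\lesssim|x-x_1|\lesssim g$.
\end{proof}

\subsection{Moments of the power distribution}

\begin{lemma}\label{main}
Let $a,w\in(0,1]$, and let $\Omega\subset U$ be a $w$-thin Borel set on which $h\gtrsim a$. For fixed $s$ with $\delta+1<s<2\delta$, and all $t>0$,
\[
\int\rho_{\Omega,t}(\theta)^s\,d\theta\lesssim(aw)^{\delta+1-s}\,w^\delta.
\]
\end{lemma}

The exponent $s=k$ lies in this range because $\delta\ge3$.

\begin{proof}
For $t>t_0$ we have $\rho_{\Omega,t}\lesssim w$, which suffices. Let $t\le t_0$, with $t_0$ small.

\medskip\noindent\emph{Decomposition.}
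Split $\{x\in\Omega:|f_\theta(x)|\le t\}$ into pieces $E=E_{g,\ell}(\theta)$, where $g=2^i\sqrt{at}$ and $\ell=2^{-j}$ with integers $i,j\ge0$. The piece is defined by two conditions:
\begin{itemize}
\item $g/2<|\nabla f_\theta|\le g$, with the lower bound omitted for $i=0$;
\item the least singular value of $f_\theta''$ lies in $(g/(2\ell),\,g/\ell]$, with the lower bound omitted for $j=0$.
\end{itemize}
Each piece is $(t/g)$-thin, with coordinate directions. For $i>0$ this is Lemma~\ref{thin}(i). For $i=0$, a nonempty piece contains a point where $f_\theta$ and its gradient are small, so $|(\gamma,\kappa)|\gtrsim1$. Then $|f_\theta''|\gtrsim a$ on $\Omega$ by (\ref{hess}). Lemma~\ref{thin}(i), applied to the partial derivatives, gives thickness $g/a=t/g$.

Each piece is also covered by $O(1)$ cubes of side $O(\ell)$, by Lemma~\ref{thin}(ii), or trivially if $\ell=1$. Using (\ref{ball}), we get
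\begin{equation}\label{edef}
e=e_{g,\ell}(\theta):=\frac gt\,|E_{g,\ell}(\theta)|\lesssim\ell,
\qquad
\rho_{\Omega,t}=\sum_{g,\ell}\frac{e_{g,\ell}}g.
\end{equation}
With $r=\min(w,g/a)$, we shall prove that, for every $s$ in the stated range,
\begin{equation}\label{key}
\int e_{g,\ell}(\theta)^s\,d\theta\lesssim g^{\delta+1}\,w\,r^{\delta-1}.
\end{equation}
We do so by counting $\delta$-tuples in a piece, weighted by a Jacobian, in the spirit of Christ \cite{christ}.

\medskip\noindent\emph{The tuples lie in a set independent of $\theta$.}
Let $T(x_1)$ be the set of $x\in\Omega$ such that $|\nabla K_j(x)|\le Cg$ for some curvature sphere at $x_1$, where $C$ is a large constant. By (\ref{hess}) and Lemma~\ref{thin}(i), this set is $(g/a)$-thin. It lies in $\Omega$, so it is $r$-thin. Put
\[
\mathcal A=\{(x_1,\ldots,x_\delta):\ x_1\in\Omega,\ x_2,\ldots,x_\delta\in T(x_1)\}.
\]
One of the cubes covering $E$ contains a subset $E'$ of $E$ with $|E'|\gtrsim et/g$. Lemma~\ref{curv}, with $\sigma=g/\ell$, shows that $(E')^\delta\subset\mathcal A$.

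\medskip\noindent\emph{The weight.}
Define
\[
\omega=\max_{|v|=1}\vol\big(X(x_1),\ldots,X(x_\delta),\partial_vX(x_1)\big),
\]
and let $d_i$ be the distance from $X(x_i)$ to the span of $X(x_1),\ldots,X(x_{i-1})$. We claim that
\begin{align}
\omega&\gtrsim|x_1-x_2|\,|x_1-x_3|\,|x_2-x_3| &&(\delta=3),\label{w3}\\
\omega&\gtrsim|x_1-x_2|^2\,d_3\cdots d_\delta &&(\delta\ge4).\label{w4}
\end{align}
Assume that the points are distinct. Translate $p_1=p(x_1)$ to the origin; this acts linearly on $\R^k$ and changes volumes by bounded factors. Write $y_i=p_i-p_1$ and $y_i^*=y_i/|y_i|^2$. The vectors defining $\omega$ become
\[
(1,0,0),\qquad (1,0,0)+|y_i|^2(0,y_i^*,1)\quad(2\le i\le\delta),\qquad(0,\hat v,0),
\]
where $\hat v$ is tangent to $S$ and $|\hat v|\ge1$. The tangent space has dimension $\delta-1$, so we can take $\hat v$ orthogonal to the $\delta-2$ differences $y_i^*-y_2^*$. This gives
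\[
\omega\gtrsim\omega_0:=\vol(y_3^*-y_2^*,\ldots,y_\delta^*-y_2^*)\prod_{i=2}^\delta|y_i|^2.
\]
For $\delta=3$ we have $\omega_0=|y_2||y_3||y_2-y_3|$, which proves (\ref{w3}). In general,
\[
d_2\cdots d_\delta\le\vol(X(x_1),\ldots,X(x_\delta))\lesssim|(y_2^*,1)|\,\omega_0\lesssim\omega_0/|y_2|.
\]
Since $d_2\gtrsim|x_1-x_2|$, this proves (\ref{w4}).

\medskip\noindent\emph{Double counting.}
Suppose $e>0$, and draw $x_1,\ldots,x_\delta$ successively and uniformly from $E'$. This set is $(t/g)$-thin and has measure $\gtrsim et/g$. By (\ref{ball}) and Lemma~\ref{thin}(iii), with probability at least $\frac12$ every distance in (\ref{w3}) or (\ref{w4}) is $\gtrsim e$. In that event $\omega\gtrsim e^\delta$.

Write $s=\delta(1+\nu)$, so that $1/\delta<\nu<1$. For every $\theta$ we have shown that
\[
\Big(\frac tg\Big)^\delta e^s\lesssim
\int_{\mathcal A}\omega^\nu\,\mathbf 1_{|\nabla f_\theta(x_1)|\le g}
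\prod_{i=1}^\delta\mathbf 1_{|f_\theta(x_i)|\le t}.
\]
For a fixed tuple, (\ref{slabs}) bounds the measure of the contributing $\theta$ by $O(t^\delta g/\omega)$. Hence
\[
\int e^s\,d\theta\lesssim g^{\delta+1}\int_{\mathcal A}\omega^{\nu-1}.
\]

For $\delta\ge4$, use (\ref{w4}) and integrate $x_\delta,\ldots,x_3$ in turn over $T(x_1)$. Each integral is $O(r)$ by Lemma~\ref{thin}(iii), because $1-\nu<1$. The integral over $x_2$ is $O(r)$ by (\ref{ball}), because $2(1-\nu)<\delta-2$.

For $\delta=3$, denote the three distances in (\ref{w3}) by $l_1,l_2,l_3$, and put $z=\frac32(1-\nu)<1$. The arithmetic--geometric mean inequality gives
\[
(l_1l_2l_3)^{\nu-1}\le(l_1l_2)^{-z}+(l_1l_3)^{-z}+(l_2l_3)^{-z}.
\]
In each term, one of $x_2,x_3$ occurs in only one distance. Integrate that point first, and then the other. Each integral is $O(r)$ by (\ref{ball}).

In both cases the remaining integral over $x_1\in\Omega$ contributes $O(w)$. This proves (\ref{key}).

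\medskip\noindent\emph{Summation.}
Apply (\ref{key}) with a slightly smaller exponent and use $e\lesssim\ell$. This gains a factor $\ell^c$ in (\ref{key}), for some $c>0$, so the sum over $\ell$ converges. Thus
\[
\|\rho_{\Omega,t}\|_s\lesssim\sum_g\Big(g^{\delta+1-s}\,w\,\min(w,g/a)^{\delta-1}\Big)^{1/s}.
\]
The exponent of $g$ in parentheses is $2\delta-s>0$ for $g\le aw$, and $\delta+1-s<0$ for $g\ge aw$. The sum is therefore bounded by a constant times the value of its term at $g=aw$.
\end{proof}

Taking $a=w^{m-2}$, we obtain for the layers
\begin{equation}\label{layer}
\|\rho_{\Omega_w,t}\|_s\lesssim w^{\,1-m+\frac{(\delta+1)m-1}{s}},
\qquad\text{and in particular}\qquad
\|\rho_{\Omega_w,t}\|_k\lesssim w^{\frac{\delta+1-m}k}.
\end{equation}

\subsection{The critical order without a rim}

\begin{lemma}\label{norim}
If $m=\delta+1$ and $S$ has no rim, then $\sup_t\|\rho_{\Omega_w,t}\|_k\to0$ as $w\to0$.
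\end{lemma}

\begin{proof}
Here $a=w^{\delta-1}$. We may assume $t\le t_0$, since otherwise $\rho_{\Omega_w,t}\lesssim w$. Let $Z\subset U$ be the compact definable set of points of order $\delta+1$. For a $\delta$-dimensional subspace $W\subset\R^k$, put
\[
Z_{W,\tau}=\{x\in U:\ \dist(x,Z)\le\tau,\ \dist(X(x),W)\le\tau\}.
\]
The set $\{p\in\R^\delta:X(p)\in W\}$ is empty, a point, or a $(\delta-2)$-dimensional sphere or flat. There is no rim, so by (F1) the projections of $Z_{W,0}$ along the coordinate directions have measure zero in $\R^{\delta-2}$. The measures of the projections of the compact sets $Z_{W,\tau}$ therefore tend to zero with $\tau$. This convergence is uniform in $W$: the Grassmannian is compact, and if $W_i\to W$ and $\tau_i\to0$, then for each $\tau>0$ we eventually have $Z_{W_i,\tau_i}\subset Z_{W,\tau}$.

Fix $\eta\in(0,1)$. The pieces in the proof of Lemma~\ref{main} are $(t/g)$-thin with coordinate directions. We can thus choose $\tau=\tau(\eta)>0$ so that every piece with $e\ge\eta$ satisfies
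\begin{equation}\label{avoid}
|E\cap Z_{W,\tau}|\le\frac{|E|}{2\delta+2}\quad\text{for all }W.
\end{equation}

Consider first the part of $\Omega_w$ at distance at least $\tau$ from $Z$. By Lemma~\ref{umb} with $\mu=\delta$, it is $w'$-thin, where $w'=a^{1/(\delta-2)}$. By Lemma~\ref{main}, the $k$th moment of its function $\rho$ is $O_\eta(w')$, which tends to zero.

Decompose the rest of $\Omega_w$ as in (\ref{edef}). The constants in (\ref{key}) do not depend on $\tau$, because we are dealing with a subset of $\Omega_w$. With $y=g/w^\delta$, inequality (\ref{key}) for $s=k-\frac12$ reads
\[
g^{-k}\int e^{k-1/2}\,d\theta\lesssim\min(y^{-1},y^{\delta-2}).
\]
Use $e^{1/2}\lesssim\ell^{1/2}$ for the terms with $y<\eta$, and $e^{1/2}\lesssim(\eta\ell)^{1/4}$ wherever $e<\eta$. After summation over $g$ and $\ell$, these parts have $L^k$ norm $O(\eta^{1/(4k)})$.

It remains to treat $g\ge\eta w^\delta$ and $e\ge\eta$, which forces $\ell\gtrsim\eta$. Draw $\delta+1$ points successively from such a piece. By (\ref{avoid}), with probability at least $\frac12$ their lifts span a volume at least $\tau^{\delta+1}$. Counting these tuples with (\ref{slabs}) gives
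\[
(\eta t/g)^{\delta+1}\,|\{\theta:e\ge\eta\}|=O_\eta\big(t^{\delta+1}w^{\delta+1}\big).
\]
As $e\lesssim1$, the integral of $(e/g)^k$ over this set is $O_\eta(w^{\delta+1}/g)$. These parts therefore have total norm $O_\eta(w^{1/k})$. Let $w\to0$, and then $\eta\to0$.
\end{proof}

\section{Lower bounds}

\begin{lemma}\label{lower}
If the rows of a $k\times k$ matrix $A$ are independent, identically distributed and of norm $O(1)$, then $\mathrm{Prob}(|\det A|\le V)\gtrsim\min(1,V)$.
\end{lemma}

\begin{proof}
Condition on $k-2$ rows, and project the other two onto a plane orthogonal to them. Divide this plane into $N$ equal sectors. By the Cauchy--Schwarz inequality, both projections lie in one sector with probability at least $1/N$. In that case $|\det A|\le C/N$. Take $N=\lceil C/V\rceil$.
\end{proof}

In particular, $\Phi(V)\gtrsim V$ on every $S$. A rim adds one contribution for each scale.

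\begin{lemma}\label{rim}
If $m\ge\delta+1$ and $S$ has a rim, then $\Phi(V)\gtrsim V\ln\frac1V$ for $m=\delta+1$, and $\Phi(V)\gtrsim V^{(\delta+2)/(m+1)}$ for $m>\delta+1$.
\end{lemma}

\begin{proof}
Let $\Gamma$ be a small connected part of the rim. At $p\in\Gamma$, the vectors $\theta$ for which $f_\theta$ vanishes to order at least $3$ form a line: the functions vanishing to order at least $2$ are spanned by $L$ and $P$, and $P$ has order exactly $2$. This line is the kernel of an analytic matrix of constant rank along $\Gamma$, so it has an analytic generator $\theta(p)$.

The function $f_{\theta(p)}$ vanishes to order $m$ at $p$. Differentiating this condition along $\Gamma$, we see that each derivative $\theta'$ gives a function $f_{\theta'}$ of order at least $m-1\ge3$ at $p$. Hence $\theta'$ is parallel to $\theta(p)$, and the line is constant. Let $\theta_1$ span it.

The polynomials $\theta\cdot X$ vanishing on $\Gamma$ form a two-dimensional space. Complete $\theta_1$ to a basis $\theta_1,\theta_2$ of that space, and then to a basis of $\R^k$. For each small power of two $r$, consider the band of points of $S$ at normal distance between $r/2$ and $r$ from $\Gamma$. It has area $\Theta(r)$, and on it $|f_{\theta_1}|\lesssim r^m$ and $|f_{\theta_2}|\lesssim r$.

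Conditionally on all $k$ points lying in this band, $\Delta$ is a constant times $r^{m+1}$ times a determinant to which Lemma~\ref{lower} applies. The bands are disjoint, so
\[
\Phi(V)\gtrsim\sum_r r^{\delta+2}\min\big(1,V/r^{m+1}\big).
\]
For $m=\delta+1$, there are $\Theta(\ln\frac1V)$ terms equal to $V$. For larger $m$, take $r$ of order $V^{1/(m+1)}$.
\end{proof}

The hypothesis $\delta\ge3$ cannot be dropped. On a smooth plane curve, four points lie in a common arc of length $r$ with probability $\gtrsim r^3$, and Taylor expansion then gives $|\Delta|\lesssim r^6$. So $\Phi(V)\gtrsim\sqrt V$ for $\delta=2$.

\section{Completing the analysis}

Every nonzero $f_\theta$ vanishes only on a null set, so $\Delta\ne0$ almost surely. By (F3) and Lemma~\ref{lower},
\[
\Phi(V)=\Theta\big(V^\alpha\ln^\beta\tfrac1V\big),\qquad 0<\alpha\le1,\quad\beta\in\{0,1,2,\ldots\}.
\]
For a large constant $M$ and all small $V$ we thus have $\Phi(MV)\ge2\Phi(V)$, that is,
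\begin{equation}\label{double}
\mathrm{Prob}(V<|\Delta|\le MV)\ge\Phi(V).
\end{equation}
Let $\Lambda(V)$ be the expectation of $\mathbf 1_{|\Delta|>V}/|\Delta|$. Apply (\ref{double}) at the scales $V,MV,M^2V,\ldots$ This gives $\Lambda(V)\gtrsim V^{\alpha-1}$ if $\alpha<1$, and $\Lambda(V)\gtrsim\ln^{\beta+1}\frac1V$ if $\alpha=1$. On the other hand, Lemma~\ref{det} gives
\[
\Lambda(V)\lesssim R(V)\ln\tfrac1V,\qquad\text{where } R(V)=\sup_{V\lesssim t\lesssim1}\|\rho_{S,t}\|_k^k.
\]
Consequently,
\begin{equation}\label{crit}
\begin{aligned}
R(V)=o(\ln\tfrac1V)&\ \Longrightarrow\ \Phi(V)=\Theta(V),\\
R(V)=O(\ln\tfrac1V)&\ \Longrightarrow\ \Phi(V)=O(V\ln\tfrac1V).
\end{aligned}
\end{equation}

Now take $k$ layers, from any charts, with widths $w_1,\ldots,w_k$. Apply H\"older's inequality and (\ref{layer}), with $1/s=1/k+\varepsilon$ for a narrowest layer, $1/s=1/k-\varepsilon$ for a widest one among the others, and $s=k$ for the rest. For a small fixed $\varepsilon>0$ this yields, with some $c>0$,
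\begin{equation}\label{mixed}
\int\prod_{i=1}^k\rho_{\Omega_{w_i},t}\,d\theta\lesssim D\,\bar w^{\,\delta+1-m},
\qquad
D=\Big(\frac{w_{\min}}{w_{\max}}\Big)^c,\quad\bar w=(w_1\cdots w_k)^{1/k}.
\end{equation}
Every positive power of $D$ is summable over the possible lists of ratios $(w_i/w_{\max})_i$.

\medskip\noindent\emph{Case $m\le\delta$.}
The $L^k$ norms in (\ref{layer}) are summable over the layers, so $R(V)=O(1)$. By (\ref{crit}), this proves (a).

\medskip\noindent\emph{Case $m=\delta+1$.}
The layers with $w<t$ have total area $O(t)$, and so contribute $O(1)$ to $\rho_{S,t}$. Expand the $k$th power of the sum over the other layers. By (\ref{mixed}), each of the $O(\ln\frac1V)$ values of $w_{\max}$ contributes $O(1)$. Thus $R(V)=O(\ln\frac1V)$ and $\Phi(V)=O(V\ln\frac1V)$. If there is a rim, Lemma~\ref{rim} gives the matching lower bound.

If there is no rim, Lemma~\ref{norim} and H\"older's inequality also bound the integral in (\ref{mixed}) by a quantity $\zeta(w_{\max})$, independent of $t$, that tends to zero with $w_{\max}$. The integral is therefore $O(\sqrt{D\,\zeta(w_{\max})})$. The same summation gives $R(V)=o(\ln\frac1V)$, and (\ref{crit}) completes the proof of (b).

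\medskip\noindent\emph{Case $m>\delta+1$.}
Put $V'=V\ln\frac1V$ and $\alpha_0=k/(m+1)<1$. The points fall in $k$ prescribed layers with probability $O(\bar w^k)$. Combining this with Lemma~\ref{det}, (\ref{double}) and (\ref{mixed}), we get
\[
\Phi(V)\lesssim\sum_{w_1,\ldots,w_k}\min\big(\bar w^k,\ V'D\,\bar w^{\,\delta+1-m}\big).
\]
For a fixed list of ratios, $\bar w$ runs through a geometric sequence of ratio $\frac12$. The two bounds agree when $\bar w^{m+1}=V'D$, so that list contributes $O((V'D)^{\alpha_0})$. Summing over the lists gives
\[
\Phi(V)\lesssim V^{\alpha_0}\ln^{\alpha_0}\tfrac1V.
\]
Either $\alpha>\alpha_0$, or $\alpha=\alpha_0$ and $\beta\le\alpha_0<1$. In the second case the integer $\beta$ is zero. Hence $\Phi(V)=O(V^{\alpha_0})$, and Lemma~\ref{rim} completes the proof of (c).

\section{Example: convex surfaces and the 3D insphere filter}

It remains to construct the hypersurfaces announced in the theorem. Write $p=(u,y)\in\R\times\R^{\delta-1}$ and let $m\ge\delta+1\ge4$. For small $\varepsilon>0$, the equation
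\[
|p|^2+\varepsilon u^m=1
\]
has a component $S$ near the unit sphere that is closed, analytic and strictly convex. For even $m$, the solution set has these properties for every $\varepsilon>0$. On $S$, each $f_\theta$ with $\theta\ne0$ has the form
\[
c_0+c_1u+c_2u^m+b\cdot y,\qquad(c_0,c_1,c_2,b)\ne0.
\]

Suppose $b\ne0$. At the two poles $y=0$, this function has nonzero gradient on $S$. Elsewhere, it vanishes to order at most $2$ along the spheres $u=\text{constant}$.

Suppose $b=0$. Away from the poles, $u$ is a local coordinate, so the order is at most $m$. At a pole $u=u_0\ne0$, the trinomial has a zero of multiplicity at most $2$, and $u-u_0$ vanishes to order $2$ on $S$. The order there is at most $4$.

Finally, $|p|^2-1$ vanishes to order $m$ along the equator $u=0$. So the maximum order is $m$ and the equator is a rim. This completes the proof of the theorem.

\medskip
In three dimensions, a ring torus has no umbilics, and so $m=2$. An ellipsoid other than a sphere has $m\le4$, by B\'ezout's theorem applied to a noncircular plane section through any given point. It has finitely many umbilics, so it has no rim of order $4$.

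Consider a static filter in $n$-bit arithmetic with threshold $V=\Theta(2^{-n})$. Assume that $V$ is at least twice the maximum error, including that caused by rounding the input. Its failure probability then lies between $\Phi(V/2)$ and $\Phi(3V/2)$, and the theorem gives the following.

\begin{quote}
{\bf Claim:} \em
For five independent uniform points on a fixed surface, such a filter fails with probability
\begin{itemize}
\item $\Theta(2^{-n})$ on a ring torus or a nonspherical ellipsoid;
\item $\Theta(n\,2^{-n})$ on the surface $x^2+y^2+z^2+z^4=1$;
\item $\Theta(2^{-5n/7})$ on the surface $x^2+y^2+z^2+z^6=1$.
\end{itemize}
\end{quote}

\end{document}
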